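# Modular by Construction: Low Rank Forces Communities in the Dragon Hatchling's Neuron Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The neuron interaction graph of BDH-GPU, the tensor form of the Dragon Hatchling, is obtained by thresholding a matrix of rank $d$. Kosowski et al. found this graph to be modular after training. We ask whether any choice of parameters could have made it otherwise.

At fixed $d$, none can. Every sufficiently sparse graph cut out of a rank-$d$ matrix has Newman modularity at least $d^{-O(1)}$, whatever its size, degrees and edge weights. Inverse-polynomial decay does occur, and for connections between two heads the least possible modularity is $\Theta(1/d)$.

When $d$ grows with the number of neurons, we prove a quasi-polynomial bound for symmetric matrices and for fixed-precision parameters. For regular graphs it holds up to the sharp density threshold $1/2$. Finally, modularity is forced close to $1$ if the model's low-rank block carries a sparse signal over many hops.

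## 1 Introduction

A random graph of average degree $\Delta$ has modularity of order $\Delta^{-1/2}$ (McDiarmid and Skerman, 2020). A sparse network with growing degrees therefore need not have communities. We show that it must have them if its connections are selected by a low-rank matrix.

### 1.1 Motivation

BDH-GPU (Kosowski et al., 2025) connects $n$ neurons through the *ReLU-lowrank* block $z\mapsto (DEz)^+$, with $D\in\mathbb R^{n\times d}$ and $E\in\mathbb R^{d\times n}$. Its authors extract a graph by keeping the entries of $G=DE$ above a threshold. They measure high modularity, report that a random low-rank baseline drops to zero as edges are added, and suggest that the block needs modular structure to work (their Section 5).

**Could the graph have been an expander?** Low rank seems to constrain a sparse graph very little. Every graph of maximum degree $\Delta$ can be cut out in rank $2\Delta+1$ (Alon, Frankl and Rödl, 1985). The question arises once degrees exceed $d$.

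**Two ways of scaling.** The experiments of Kosowski et al. hold $d=256$ fixed while $n$ grows. Their analysis lets $d$ grow at least logarithmically in $n$. We treat both regimes.

### 1.2 Intuition of results: holes everywhere give communities somewhere

Forster's theorem implies that a low-rank threshold graph deviates from a random graph. The deviation may, however, have the wrong sign. A complete bipartite graph is cut out in rank one and has modularity zero.

Sparsity supplies the sign. Between *any* two sets of neurons we find a *hole*: a weighting $\langle u_i,v_j\rangle^2$ of pairs which has substantial mass, but which the edges avoid. If the graph has no communities, a hole between two sets forces the modularity matrix to treat those sets alike. Since the sets were arbitrary, the modularity matrix must be negligible. Then the graph can have no holes, a contradiction.

### 1.3 Contribution of this work

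**Claim 1 (informal overview).** *At fixed rank $d$ and vanishing density, the least possible modularity is $d^{-\Theta(1)}$.*

| Threshold graphs | Always at least | Sometimes at most |
|---|---|---|
| Between two heads | $c/d$ | $C/d$ |
| Symmetric $G$ | $c/(d^2\log d)$ | $C/d$ |
| Arbitrary $G$ | $c/(d^4\log d)$ | $C/d^{3/2}$ |

*If $d$ is polylogarithmic in $n$ and the parameters have fixed precision, modularity is at least $\exp(-(\log\log n)^{O(1)})$, provided no edge joins two vertices of very large degree.*

The main results are Claims 4 and 5. Claim 6 gives the examples, and Claim 7 treats propagation over many hops. We do not determine the exact exponents in the last two rows of the table.

### 1.4 Notation

Throughout, $d\ge2$, $r=d+1$, and $c,C>0$ denote absolute constants.

**Definition 1.** A *rank-$d$ threshold graph* on a finite set $V$ consists of a matrix $G$ of rank at most $d$, the set $\Gamma=\{(i,j):G_{ij}\ge\beta\}$ for some $\beta$, and a nonzero weight matrix $W\ge0$ vanishing outside $\Gamma$. It is *two-layer* if $\Gamma\subseteq X\times Y$ for a partition $V=X\sqcup Y$.

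This covers unit weights, and the weights $W_{ij}=G_{ij}$ used by Kosowski et al. Their blocks between distinct heads are two-layer.

Subtracting from $G$ a constant slightly smaller than $\beta$ gives a matrix $F$ of rank at most $r$. It is strictly positive on $\Gamma$ and strictly negative elsewhere.

**Modularity.** Put
$$\mu_{ij}=\frac{W_{ij}+W_{ji}}{2\sum_{k,l}W_{kl}},\qquad \pi_i=\sum_j\mu_{ij},\qquad M=\mu-\pi\pi^T,$$
and discard vertices with $\pi_i=0$. The modularity $q$ is the maximum of $\sum_S \mathbf 1_S^TM\mathbf 1_S$ over partitions of $V$ into parts $S$. By the AM–GM inequality, our lower bounds also hold for the directed modularity of Leicht and Newman (2008).

We write $\mathbb E$, $\mathbb E_\mu$ and $\mathbb E_0$ for expectation under $\pi$, $\mu$ and $\pi\otimes\pi$.

**Density.** Let $\bar\Gamma=\Gamma\cup\Gamma^T$ and $\delta=(\pi\otimes\pi)(\bar\Gamma)$. For a $\Delta$-regular undirected graph, $\delta=\Delta/n$. Since $\mu_{ij}\le\pi_j$, we always have $\|\pi\|_2^2\le\delta$.

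## 2 Threshold graphs in balanced position

### 2.1 From vectors to partitions

For a map $\Phi$ from $V$ to a Euclidean space, put
$$M(\Phi)=\sum_{i,j}M_{ij}\langle\Phi_i,\Phi_j\rangle=\mathbb E_\mu\langle\Phi_i,\Phi_j\rangle-\|\mathbb E\Phi\|^2 .$$
Matrices carry the Frobenius inner product and norm. Define
$$s^+=\max_{\|\Phi_i\|\le1}M(\Phi),\qquad s^-=\max_{h\in[-1,1]^V}\big(-M(h)\big).$$

We use Grothendieck's inequality with constant $2$ (Krivine, 1979). For any real matrix $N$ and vectors $u_i,v_j$ of norm at most one, there are signs $f_i,g_j$ with $\sum N_{ij}f_ig_j\ge\frac12|\sum N_{ij}\langle u_i,v_j\rangle|$.

**Observation 1.**

*(a) For every $h\in[-1,1]^V$, we have $q\ge\frac12(M(h)-\|\pi\|_2^2)$.*

*(b) If $s^+>0$, then $q\ge \dfrac{s^+}{16\ln(8/s^+)}-\frac12\|\pi\|_2^2$.*

*(c) For vectors of norm at most one, $|\sum M_{ij}\langle u_i,v_j\rangle|\le2(s^++s^-)$.*

*Proof.* (a) Round $h$ independently to signs $x$ with mean $h$. The expectation of $M(x)$ is $M(h)+\sum_iM_{ii}(1-h_i^2)\ge M(h)-\|\pi\|_2^2$. Since $M\mathbf1=0$, the partition given by $x$ has score $M(x)/2$.

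(b) This is the rounding of Charikar and Wirth (2004). Take inner products of an optimal $\Phi$ with a standard Gaussian vector, and clip them to $[-t,t]$. Clipping changes each variable by at most $e^{-t^2/4}$ in $L^2$, and $\sum|M_{ij}|\le2$. The clipped variables thus have expected $M$-value at least $s^+-4e^{-t^2/4}$. Take $t^2=4\ln(8/s^+)$, divide the variables by $t$, and apply (a).

(c) Apply Grothendieck's inequality and the identity $f^TMg=M(\frac{f+g}2)-M(\frac{f-g}2)$. ∎

### 2.2 Balancing senders against receivers

The following is a two-sided variant of the normalization of Forster (2002).

**Observation 2 (balanced position).** *Let $x_i,y_j\in\mathbb R^R$ be finitely many vectors with all $\langle x_i,y_j\rangle\ne0$, and let $p,p'$ be probability vectors. Along some sequence of invertible matrices $A$, the vectors*
$$Ax_i/\|Ax_i\|,\qquad A^{-T}y_j/\|A^{-T}y_j\|$$
*converge to unit vectors $u_i,v_j$ with $\sum_ip_iu_iu_i^T=\sum_jp'_jv_jv_j^T$. In particular, $\langle u_i,v_j\rangle\langle x_i,y_j\rangle\ge0$ and*
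$$\sum_{i,j}p_ip'_j|\langle u_i,v_j\rangle|\ \ge\ \sum_{i,j}p_ip'_j\langle u_i,v_j\rangle^2\ \ge\ 1/R. \tag{1}$$

*Proof.* The function
$$\Psi(A)=\sum_ip_i\ln\|Ax_i\|+\sum_jp'_j\ln\|A^{-T}y_j\|$$
is bounded below by $\sum p_ip'_j\ln|\langle x_i,y_j\rangle|$. Let $\rho,\rho'$ be the second-moment matrices of the two normalized families at $A$, and let $Z=\rho'-\rho$.

The function $t\mapsto\Psi(e^{tZ}A)$ has derivative $-\|Z\|^2$ at zero. Its second derivative is at most $4\|Z\|^2$, because that of $\ln\|e^{tZ}u\|$ is twice a variance of eigenvalues of $Z$. Taking $t=1/4$ lowers $\Psi$ by at least $\|Z\|^2/8$.

Hence $Z\to0$ along a minimizing sequence. Pass to a subsequence on which the unit vectors converge. The middle sum in (1) is then $\operatorname{tr}\rho^2$, and $\operatorname{tr}\rho=1$. ∎

### 2.3 Connections between two heads

In a two-layer graph the sign of the deviation causes no difficulty, because the layers can be labelled separately. The next proof adapts the spectral argument of Alon, Moran and Yehudayoff (2016).

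**Claim 2.** *A two-layer rank-$d$ threshold graph has $q\ge\frac1{16r}-\delta$.*

*Proof.* Balance a factorization of the $X\times Y$ block of $F$, with $p=2\pi|_X$ and $p'=2\pi|_Y$. The inner products $\langle u_i,v_j\rangle$ are nonnegative on edges. They can be positive only on $\Gamma$, which has $p\otimes p'$-measure $2\delta$. By (1), their mean under $p\otimes p'$ is at most $-1/r+4\delta$.

Grothendieck's inequality gives signs $f$ on $X$ and $g$ on $Y$ whose covariance along a random edge is at least $(1/r-4\delta)/2$. Center $f$ and $g$, and halve them. Together they form a function $h\in[-1,1]^V$ with $M(h)\ge(1/r-4\delta)/8$. Apply Observation 1(a). ∎

## 3 Analysis: modularity at fixed rank

In this section, $R=r$ if $G$ is symmetric and $R=r^2$ otherwise.

### 3.1 Sparse graphs have holes everywhere

**Claim 3.** *For $0<\eta<1$ there is $K\le(C/\eta)^{R}$ with the following property. For every rank-$d$ threshold graph and all probability vectors $p,p'$ on $V$, there are unit vectors $u_i,v_j\in\mathbb R^R$ such that*
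$$\sum_ip_iu_iu_i^T=\sum_jp'_jv_jv_j^T,\qquad \mathbb E_\mu\langle u_i,v_j\rangle^2\le\eta^2+2\sqrt{K\delta}.$$

*Proof.* Write $F_{ij}=\langle\xi_i,\zeta_j\rangle$ in $\mathbb R^r$, and set $z_j=(\xi_j,\zeta_j)\in\mathbb R^{2r}$.

- If $G$ is symmetric, put $x_i=\xi_i$ and $y(\xi,\zeta)=\zeta$.
- Otherwise, put $x_i=\xi_i\otimes\zeta_i$ and $y(\xi,\zeta)=\zeta\otimes\xi$.

Thus $\langle x_i,y(z_j)\rangle$ equals $F_{ij}$ or $F_{ij}F_{ji}$, and is nonzero. By Observation 2, it suffices to prove the inequality for the normalized vectors $u_i,v_j$ obtained from an arbitrary invertible $A$.

Cover the unit sphere of $\mathbb R^R$ by at most $(C/\eta)^R$ open caps of diameter at most $\eta$. For each cap, consider the set of $z\in\mathbb R^{2r}$ such that $A^{-T}y(z)$ lies in the open cone over it. Two strict polynomial inequalities of degree at most four define this set. Any set so defined has $2^{O(r)}$ connected components (Warren, 1968). Assign each vertex $j$ to one such component containing $z_j$. After enlarging $C$, this partitions $V$ into at most $K\le (C/\eta)^R$ cells.

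Suppose that $(i,j)\in\bar\Gamma$ and $|\langle u_i,v_j\rangle|>\eta$. Then $\langle x_i,y(z)\rangle$ does not vanish on the component assigned to $j$. Each of its one or two linear factors therefore keeps its sign there, and some factor is positive at $z_j$. So the entire cell of $j$ lies in the $\bar\Gamma$-neighborhood $N(i)$.

For any $t>0$, such a pair has $\pi(\operatorname{cell}(j))\le t$ or $\pi(N(i))>t$. Both marginals of $\mu$ are $\pi$, and $\mathbb E\,\pi(N(i))=\delta$. These pairs thus have $\mu$-measure at most $Kt+\delta/t$. Take $t=\sqrt{\delta/K}$. ∎

### 3.2 Holes force communities

**Claim 4 (polynomial lower bound).** *Every rank-$d$ threshold graph with $\delta\le R^{-CR}$ satisfies*
$$q\ge\frac{c}{R^2\log R}.$$

*Proof.* Put $\tau=1/(100R^2)$, and use Claim 3 with $\eta^2=\tau/2$. For large enough $C$, it gives $\mathbb E_\mu\langle u_i,v_j\rangle^2\le\tau$ for every choice of $p,p'$.

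First take $p=p'=\pi$. By (1), $\sum M_{ij}\langle u_i,v_j\rangle^2\le\tau-1/R$. Observation 1(c), applied to $u_iu_i^T$ and $v_jv_j^T$, gives
$$1/R-\tau\le2(s^++s^-). \tag{2}$$

Next we bound $s^-$ in terms of $s^+$. We may assume $s^->0$. Center and halve a function attaining $s^-$. This gives a nonzero $h\in[-1,1]^V$ with $\mathbb Eh=0$ and $M(h)=-s^-/4$.

Write $h=h^+-h^-$ for its positive and negative parts. Apply Claim 3 again, with $p_i\propto\pi_ih_i^+$ and $p'_i\propto\pi_ih_i^-$, and set
$$\Phi_i=h_i^+\,u_iu_i^T-h_i^-\,v_iv_i^T .$$
We have $\|\Phi_i\|\le1$. Since $\mathbb Eh^+=\mathbb Eh^-$, balance gives $\mathbb E\Phi=0$. Dropping nonnegative terms gives
$$\langle\Phi_i,\Phi_j\rangle\ge-\langle u_i,v_j\rangle^2-\langle u_j,v_i\rangle^2,$$
so $M(\Phi)\ge-2\tau$.

The trace of $\Phi_i$ is $h_i$. We therefore have an orthogonal decomposition $\Phi_i=(h_i/R)I+\Phi_i^\circ$, with $\Phi_i^\circ$ traceless and of norm at most one. Consequently
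$$-2\tau\le M(\Phi)=M(h)/R+M(\Phi^\circ)\le-\frac{s^-}{4R}+s^+,$$
that is,
$$s^-\le4R(s^++2\tau). \tag{3}$$

Combining (2) and (3) gives $1/R\le10Rs^++17R\tau$. Hence $s^+\ge1/(13R^2)$. Observation 1(b) and $\|\pi\|_2^2\le\delta$ finish the proof. ∎

## 4 Analysis: modularity when the rank grows with $n$

Claim 4 needs a density exponentially small in $d$, so it says nothing when $d\ge\log n$. At a quasi-polynomial cost, we can replace it by the condition that each edge carry more than twice its weight in the null model.

**Claim 5 (quasi-polynomial lower bound).** *Let $0<\varepsilon\le1$, and suppose that a rank-$d$ threshold graph satisfies*
$$\mu_{ij}\ge(2+\varepsilon)\pi_i\pi_j\qquad\text{for all }(i,j)\in\bar\Gamma. \tag{4}$$

*(a) If $G$ is symmetric, then $q\ge\exp(-C\log^3(d/\varepsilon))-\|\pi\|_2^2$.*

*(b) If $G=DE$, where $D,E$ have integer entries of absolute value at most $2^b$, then symmetry is unnecessary. The same bound holds with $d$ replaced by $d^{C(b+\log d)}$.*

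The proof is in Appendix A.1. It creates holes by applying a polynomial to the entries of $F$.

**Meaning of the hypothesis.** Consider an unweighted graph with $m$ edges, or a digraph with $m$ arcs and degrees counted in both directions. Condition (4) holds whenever
$$\deg(i)\deg(j)\le(1-\varepsilon)m\quad\text{on every edge}.$$
For regular undirected graphs, this means density bounded below $1/2$.

The constant $2$ in (4) is sharp. For a balanced sign vector $x$, thresholding $G=-xx^T$ at $1$ gives a complete bipartite graph. It has $\mu_{ij}=2\pi_i\pi_j$ on edges, $\|\pi\|_2^2=1/n$, and $q=0$.

**The asymptotic regime of BDH-GPU.** Take $d=(\log n)^{O(1)}$, fixed-point parameters of constant precision, unit weights, and maximum degree at most $\sqrt{m/2}$. Then $\|\pi\|_2^2=O(n^{-1/2})$, and Claim 5 gives $q\ge\exp(-(\log\log n)^{O(1)})$. A random graph of average degree $n^{\alpha}$, with $0<\alpha<1$, has modularity only $\Theta(n^{-\alpha/2})$.

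## 5 Analysis: how much modularity is forced

### 5.1 Threshold graphs with few communities

**Claim 6.**

*(a) For all integers $k,Q\ge2$, there is a regular threshold graph with symmetric $G$ of rank at most $6k-3$, density $1/Q$, and $q\le1/k$. There is also a two-layer example with the same bounds on rank and modularity, and density $1/(2Q)$.*

*(b) For every integer $\ell\ge2$, there are threshold graphs of rank at most $2\ell^2+\ell$, of arbitrarily small density, with $q\le7/\ell^3$.*

*Proof of (a).* Let $V=[k]\times[Q]^k$. Join $(a,u)$ to $(b,v)$ with unit weight when $u_b=v_a$. Every vertex has $|V|/Q$ neighbors, counting itself. Reading out-of-range coordinates as zero, define
$$G_{(a,u),(b,v)}=\sum_{t=2}^{2k}\Lambda^{2t(a+b)-t^2}\Big(\tfrac12-(u_{t-a}-v_{t-b})^2\Big).$$
Each summand is symmetric and has rank at most three. The exponent equals $(a+b)^2-(t-a-b)^2$, so the term $t=a+b$ determines the sign for large $\Lambda$. That term is positive exactly when $u_b=v_a$.

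Fix an orthonormal basis of functions on $[Q]$ containing the constant $1$. Apply the random-walk operator to $\mathbf 1[a=a_0]\prod_t\chi_t(u_t)$, where each $\chi_t$ is a basis function.

- With no nonconstant factor, the image is the constant $1/k$.
- With one nonconstant factor $\chi(u_t)$, the image is $\frac1k\mathbf 1[a=t]\chi(u_{a_0})$.
- With two or more, the image is zero.

Apart from a simple eigenvalue $1$, all eigenvalues are thus $0$ or $\pm1/k$. Hence $\mathbf 1_S^TM\mathbf 1_S\le\pi(S)/k$ for every $S$, and $q\le1/k$.

Placing $G$ between two copies of $V$ adds the negatives of these eigenvalues, and gives the two-layer example. ∎

Part (b) is proved in Appendix A.2. It shows that the $1/d$ bound of Claim 2 fails for general directed graphs.

Both examples use unit weights. To obtain the weights of Kosowski et al., replace $G$ by $\beta+tG$ (on the $X\times Y$ block in the two-layer case), with $\beta>0$ and $t\downarrow0$. This adds at most one to the rank and changes $q$ arbitrarily little.

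### 5.2 Propagation over many hops

Kosowski et al. show that ReLU-lowrank can approximate one step of any sparse random walk started at a node. After $L$ applications, the output still has the form $(Dw_i)^+$, where $i$ is the starting node. Suppose this output is sparse and misses no node that a lazy walk could have reached. Then much more modularity is forced.

**Claim 7.** *Let $\mu$ be the edge distribution of any undirected weighted graph, and let $L\ge2$. Suppose $D\in\mathbb R^{n\times d}$ and $w_i\in\mathbb R^d$ satisfy $(Dw_i)_j>0$ whenever $\operatorname{dist}(i,j)\le L$. If the pairs with $(Dw_i)_j>0$ have $\pi\otimes\pi$-measure at most $1/(4rL)$, then*
$$q\ge1-C\sqrt{\frac{\log d}{L}}\,\log L .$$

*Proof.* Let $S$ satisfy $\pi(S)\ge L^{-1/2}$. Consider the chain on $S$ that moves from $i$ to $j\in S$ with probability $\mu_{ij}/(2\pi_i)$, and otherwise stays put. It is reversible for $\pi_S=\pi(\cdot\mid S)$ and has nonnegative spectrum. Let $\lambda$ be its second eigenvalue.

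Subtract a small positive constant from $(Dw_i)_j$, and apply Observation 2 with $p=p'=\pi_S$. The balanced inner products are nonnegative between the endpoints of any $L$-step walk. For independent endpoints, their mean is at most $-1/r+2/(4r)$. By Cauchy–Schwarz, the two means differ by at most $\lambda^L$. So $\lambda^L\ge1/(2r)$, and $1-\lambda\le\ln(2r)/L$.

Cheeger's inequality says that the conductance is at most $\sqrt{2(1-\lambda)}$ (Sinclair and Jerrum, 1989). We obtain a nonempty $U\subset S$ with $\pi(U)\le\pi(S)/2$ and
$$\mu(U\times(S\setminus U))\le2\sqrt{2\ln(2r)/L}\;\pi(U).$$

Split repeatedly until all parts have mass below $L^{-1/2}$. Single vertices are lighter than this, since $\pi_i^2\le1/(4rL)$. Charge each cut to its smaller side. Every vertex is charged at most $1+\frac12\log_2L$ times, which bounds the total weight cut. Finally, $\sum_S\pi(S)^2\le L^{-1/2}$. ∎

### 5.3 Comparison to other bounds on community structure

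**Bounds from sign-rank.** The closest earlier result is due to Alon, Moran and Yehudayoff (2016), building on Forster (2002). A regular graph of density at most $1/2$ and sign-rank $r$ has normalized second *singular value* at least $1/r$. Claim 6(a) attains this within a factor of six.

That bound is compatible with modularity zero. Claims 4 and 5 produce an actual partition, and hence also a positive second *eigenvalue*.

**Bounds from geometry.** Low-dimensional threshold relations contain homogeneous rectangles of measure $2^{-O(d)}$ (Alon et al., 2005). Arguments that start from these rectangles lose exponentially in $d$.

**Bounds from degrees.** Agdur, Kamčev and Skerman (2023) prove $q=\Omega(\Delta^{-1/2})$ under mild conditions on the degree sequence. Räty, Sudakov and Tomon (2023) bound positive discrepancy up to density $1/2-\varepsilon$. We follow them in using a semidefinite relaxation and entrywise squares. After normalization, both bounds vanish as the degrees grow. Ours do not.

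**Low-rank network models.** Seshadhri et al. (2020) and Chanpuriya et al. (2020) study whether low rank can *represent* triangle-rich networks. We study the structure that low rank cannot avoid.

## 6 Conclusions

### 6.1 Takeaways for reading trained models

As $n$ grows at fixed $d$, the modularity of a sparse BDH-GPU graph stays bounded away from zero, trained or not. Its mere persistence is therefore no evidence of learning.

Its magnitude can be such evidence. At $d=256$, Claim 6 gives graphs with $q\le1/43$, and our lower bounds are numerically negligible at the sizes tested by Kosowski et al. Those examples are also regular, so low rank does not force heavy-tailed degrees.

### 6.2 Remaining questions

The optimal exponent of $1/d$ lies in $[1,2]$ for symmetric matrices and in $[3/2,4]$ in general. We also do not know whether Claim 5 admits a polynomial bound, or whether its directed form needs the assumption on precision.

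## A Deferred claims and proofs

### A.1 Proof of Claim 5

Since $\sum_j|M_{ij}|\le2\pi_i$, all real functions $\phi,\phi'$ on $V$ satisfy
$$|M(\phi)-M(\phi')|\le2\,\mathbb E|\phi-\phi'|\,\big(\|\phi\|_\infty+\|\phi'\|_\infty\big). \tag{5}$$

We first describe how a graph with small $s^+$ acts on squares of low-rank matrices.

**Observation 3.** *Let $T_{ij}=\langle a_i,b_j\rangle$, where $a_i,b_j\in\mathbb R^N$ have norm at most $\kappa\ge1$. Put*
$$\theta=\mathbb E_0T_{ij}^2,\qquad \alpha_i=\sum_j\pi_jT_{ij}^2,\qquad \alpha'_j=\sum_i\pi_iT_{ij}^2,\qquad \omega=40\kappa^8\sqrt{Ns^+}.$$
*Then*
$$\mathbb E_\mu T_{ij}^2\le2\theta+\omega, \tag{6}$$
$$-M(\alpha-\alpha')\le2\theta\,\mathbb E_\mu T_{ij}^2+\omega. \tag{7}$$

*Proof.* By scaling, assume $\kappa=1$. Put $\omega_0=\sqrt{Ns^+}$. Both bounds are trivial if $\omega_0>1$. If $s^+=0$, run the proof with an arbitrarily small positive number in its place. Set $\lambda=\omega_0/N$, so that $s^+/\lambda=\omega_0$.

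Let $X$ be the positive definite solution of
$$X(\mathbb E\,aa^T+\lambda I)X=\mathbb E\,bb^T+\lambda I.$$
Then $X^2\preceq(2/\lambda)I$ and $X^{-2}\preceq(2/\lambda)I$. Taking traces gives $\mathbb E\|Xa\|^2\le2$, and likewise $\mathbb E\|X^{-1}b\|^2\le2$. Define
$$A_i=X^{1/2}a_ia_i^TX^{1/2},\qquad B_j=X^{-1/2}b_jb_j^TX^{-1/2}.$$
These matrices are positive semidefinite, with $\langle A_i,B_j\rangle=T_{ij}^2$ and $\|A_i\pm B_i\|^2\le8/\lambda$. Moreover,
$$\Delta:=\mathbb EA-\mathbb EB=\lambda(X^{-1}-X),\qquad\|\Delta\|^2\le2\omega_0 .$$
For $Z=(\mathbb EA+\mathbb EB)/2$, we have $\|Z\|^2=\theta+\|\Delta\|^2/4$.

Testing with $A+B$ gives
$$8\omega_0\ge M(A+B)\ge2\mathbb E_\mu T_{ij}^2-4\theta-2\omega_0,$$
which proves (6).

Similarly, $M(A-B)\ge-2\mathbb E_\mu T_{ij}^2-2\omega_0$. The component of $A-B$ orthogonal to $Z$ contributes at most $8\omega_0$ to $M(A-B)$. Thus $\phi_i=\langle Z,A_i-B_i\rangle$ satisfies
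$$-M(\phi)\le\|Z\|^2\big(2\mathbb E_\mu T_{ij}^2+10\omega_0\big)\le2\theta\,\mathbb E_\mu T_{ij}^2+16\omega_0 .$$

Since $\alpha_i=\langle A_i,\mathbb EB\rangle$ and $\alpha'_i=\langle\mathbb EA,B_i\rangle$, we have
$$\phi_i-(\alpha_i-\alpha'_i)=\tfrac12\langle\Delta,A_i+B_i\rangle=\tfrac\lambda2\big(\|a_i\|^2-\|Xa_i\|^2+\|X^{-1}b_i\|^2-\|b_i\|^2\big).$$
This difference is bounded by $3/2$, and its mean absolute value is at most $3\lambda\le3\omega_0$. By (5), replacing $\phi$ with $\alpha-\alpha'$ costs at most $21\omega_0$. This proves (7). ∎

*Proof of Claim 5(a).* By Observation 1(b), it suffices to show that $s^+\ge\exp(-C\log^3(d/\varepsilon))$.

**Finding a negative direction.** Balance a factorization of $F$ with $p=p'=\pi$. By (4), $M_{ij}\ge\pi_i\pi_j$ on $\bar\Gamma$, while $M_{ij}=-\pi_i\pi_j$ elsewhere. So (1) gives $\sum M_{ij}\langle u_i,v_j\rangle\ge1/r$, and therefore $s^++s^-\ge1/(2r)$.

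We are done unless $s^-\ge1/(4r)$. Center a function attaining $s^-$ and divide it by four, obtaining $h$. Then $f=1+h$ and $g=1-h$ have mean one, take values in $[\frac12,\frac32]$, and satisfy
$$-M(f-g)\ge\frac1{16r}. \tag{8}$$

**A polynomial that detects signs.** Set
$$\eta=\frac{\varepsilon}{4000r},\qquad k=\lceil\log_3(1/\eta)\rceil,\qquad \Lambda=e^{4k}/\eta,\qquad J=\big\lceil\log_2(\sqrt{r\Lambda}/\eta)\big\rceil .$$
Following D. J. Newman (1964), let
$$P(x)=\prod_{t=0}^J(1+x/2^t)^k .$$
For $x\ge0$, we have $|P(-x)|\le P(x)$ and $P(x)^2\ge1+x^2$. On $[0,1]$, we have $P\le e^{2k}$. On $[1,2^J]$, some ratio $x/2^t$ lies in $[1,2]$, so $|P(-x)|\le3^{-k}P(x)$. Hence
$$P(-x)^2\le\eta P(x)^2+\eta\Lambda\qquad(0\le x\le2^J). \tag{9}$$

**Prescribing the marginals.** We use a variant of the matrix scaling of Sinkhorn (1964). Let $\psi(t)=\int_{-\infty}^t(P(e^y)^2-1)\,dy$, and minimize
$$\mathbb E_0\big[\psi(\sigma_i+\sigma'_j+\ln|F_{ij}|)-\Lambda f_ig_j(\sigma_i+\sigma'_j)\big]$$
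over real vectors $\sigma,\sigma'$. Each summand is bounded below and tends to $+\infty$ as $|\sigma_i+\sigma'_j|\to\infty$. The minimum is therefore attained.

Replace $F_{ij}$ by $e^{\sigma_i+\sigma'_j}F_{ij}$, which preserves signs and rank. Stationarity now reads
$$\sum_j\pi_j\frac{P(|F_{ij}|)^2}{\Lambda}=f_i+\frac1\Lambda,\qquad \sum_i\pi_i\frac{P(|F_{ij}|)^2}{\Lambda}=g_j+\frac1\Lambda. \tag{10}$$
Both right-hand sides are at most $2$. It also follows that $\mathbb E_0F_{ij}^2\le\Lambda$.

**Removing long vectors.** The singular value decomposition in $L^2(\pi)$ gives $F_{ij}=\langle x_i,y_j\rangle$ with $\mathbb E\|x\|^2=\mathbb E\|y\|^2\le\sqrt{r\Lambda}$. The sets
$$I=\{i:\|x_i\|^2\le2^J\},\qquad I'=\{j:\|y_j\|^2\le2^J\}$$
each have $\pi$-mass at least $1-\eta$. On $I\times I'$ define
$$T^\pm_{ij}=\Lambda^{-1/2}P(\pm F_{ij}),\qquad S_{ij}=P(|F_{ij}|)^2/\Lambda,$$
and set all three matrices to zero elsewhere. By (10), this truncation removes mass at most $4\eta$ from $S$, and $\mathbb E_0S_{ij}\le2$.

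Each factor $1\pm F_{ij}/2^t$ is the inner product of $(1,\pm2^{-t/2}x_i)$ and $(1,2^{-t/2}y_j)$. Taking tensor products, we see that Observation 3 applies to $T^\pm$ with
$$N=(r+1)^{k(J+1)},\qquad\kappa^2=(1+2^J)^{k(J+1)}.$$
Both numbers are $\exp(O(\log^3(d/\varepsilon)))$. If $\omega>\eta$, the desired bound on $s^+$ follows. Suppose instead that $\omega\le\eta$.

**The edges avoid $T^-$.** We have $(T^\pm_{ij})^2\le S_{ij}$ everywhere. Equality holds for $T^+$ on $\bar\Gamma$, and for $T^-$ off $\bar\Gamma$. Let $w=\mathbb E_0[S_{ij}\mathbf 1_{\bar\Gamma}]$. By (9), $\mathbb E_0(T^+_{ij})^2\le w+3\eta$. Now (4) and (6) give
$$(2+\varepsilon)w\le\mathbb E_\mu(T^+_{ij})^2\le2w+7\eta .$$
Thus $w\le7\eta/\varepsilon$, and
$$\mathbb E_\mu(T^-_{ij})^2\le\mathbb E_\mu(T^+_{ij})^2\le21\eta/\varepsilon.$$

Let $\alpha,\alpha'$ be the marginals of $(T^-_{ij})^2$. By (7), $-M(\alpha-\alpha')\le85\eta/\varepsilon$.

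These marginals lie below those in (10), each with mean deficit at most $4\eta+w$. Hence $\mathbb E|(\alpha-\alpha')-(f-g)|\le22\eta/\varepsilon$. Applying (5), we obtain
$$-M(f-g)\le(85+132)\frac{\eta}{\varepsilon}<\frac1{16r},$$
which contradicts (8). ∎

*Proof of Claim 5(b).* We use the construction of Beigel, Reingold and Spielman (1995). By (4), $\Gamma$ is not complete, and it is nonempty, so $|\beta|\le d4^b$. The matrix $F=2G-(2\lceil\beta\rceil-1)$ has odd entries and is positive exactly on $\Gamma$. Its entries satisfy $1\le|F_{ij}|\le2^J$ for some $J=O(b+\log d)$.

Take $P$ as above with this $J$ and with $k=2$, so that $P\ge0$. Define
$$H_{ij}=P(F_{ij})P(-F_{ji})+P(-F_{ij})P(F_{ji})-P(-F_{ij})P(-F_{ji}).$$
If $F_{ij}>0$ or $F_{ji}>0$, then $H_{ij}\ge0$. Otherwise,
$$H_{ij}\le(\tfrac29-1)P(-F_{ij})P(-F_{ji})<0.$$
So $\bar\Gamma=\{H_{ij}\ge0\}$, where $H$ is symmetric and has rank at most $3(r+1)^{4(J+1)}$. Apply part (a) to $H$ with the same weights. ∎

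### A.2 Proof of Claim 6(b)

Fix $0<\gamma<1$. For unit vectors $x,y\in\mathbb C^\ell$, let $z$ be their Hermitian inner product, and put
$$G(x,y)=\operatorname{Im}(z^2)-|z|^2\cos\gamma .$$
This is a real quadratic form in $x\in\mathbb R^{2\ell}$, so the kernel has rank at most $2\ell^2+\ell$.

For $z\ne0$, we have $G\ge0$ exactly when $z^2$ is within angle $\gamma$ of the positive imaginary axis. Reversing the pair conjugates $z$. On the sphere with uniform measure, the symmetrized graph is therefore regular, with density proportional to $\gamma$. Its normalized kernel has the Fourier expansion
$$1+\sum_{t\ne0,\ t\text{ even}}(-1)^{t/2}\,\frac{\sin t\gamma}{t\gamma}\,(z/|z|)^{2t}. \tag{11}$$

We use the decomposition of functions on the complex sphere into harmonics of given bidegree (Folland, 1975). A unitarily invariant kernel acts as a scalar on each such space. The normalized zonal harmonic of bidegree $(j+2t,j)$, for $t\ge0$, is $z^{2t}R_j(|z|^2)$, where
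$$R_j(u)=\frac{(-1)^j}{(\ell-1)_j}\,u^{-2t}(1-u)^{2-\ell}\frac{d^j}{du^j}\Big[u^{j+2t}(1-u)^{j+\ell-2}\Big]$$
and $(\cdot)_j$ is the rising factorial. The variable $|z|^2$ has density $(\ell-1)(1-u)^{\ell-2}$ and is independent of the uniform phase of $z$.

For $t>0$, the kernel $(z/|z|)^{2t}$ thus acts only on bidegrees $(j+2t,j)$. Integrating by parts $j$ times gives its eigenvalues:
$$(\ell-1)\int_0^1u^tR_j(u)(1-u)^{\ell-2}\,du=(-1)^j\,\frac{t}{t+j}\binom{\ell+t+j-1}{t+j}^{-1}.$$
The conjugate kernel has the same eigenvalues on the conjugate spaces.

In (11), the case $|t|=2$, $j=0$ gives a negative eigenvalue. Every other nonconstant case has $|t|+j\ge3$. On mean-zero functions, all eigenvalues are therefore at most $\binom{\ell+2}{3}^{-1}\le6/\ell^3$.

Now sample $n$ independent uniform points, and give unit weight to the pairs with $G\ge0$. The symmetrized graphs converge almost surely to the graph on the sphere in cut distance (Lovász, 2012). At positive limiting density, both $\delta$ and $\max_{x\in\{\pm1\}^V}M(x)$ are continuous in this distance. The latter quantity is thus at most $6/\ell^3+o(1)$.

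Finally, assigning independent random signs to the parts of any partition shows that $q\le\max_xM(x)$. Choose $\gamma$ small, and then $n$ large. ∎
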